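# Polyhedron Attention Module: Metric Entropy Determines the Number of Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

The Polyhedron Attention Module (PAM) is a soft oblique tree whose attention scores are products of clipped affine functions. Zhu et al. showed that $O(\epsilon^{-p/n})$ parameters let it approximate the unit ball of $\mathcal W^{n,\infty}([0,1]^p)$ within $\epsilon$. We show that this order is never optimal and that the true count is governed by the metric entropy $H$ of the ball. For $p\ge2$, the least number of nonzero parameters of a single PAM lies asymptotically between $\frac13H/\log_2H$ and $30p\,H/\log_2H$, up to an arbitrarily small relative change of accuracy. For two stacked levels the constants become $\frac17$ and $30$, in every dimension and for every smoothness. The lower bounds allow arbitrary real weights. For $p\ge2$ the optimal order is also attained on a fixed complete tree, and for $p=1$ such a tree needs only $o(\epsilon^{-1/n})$ parameters.

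## 1 Introduction

Approximation theorems measure the efficiency of an architecture by the number of parameters it needs for a given accuracy. Zhu et al. [1] introduced the following architecture for learning feature interactions.

**Definition 1 (PAM)** *Take a finite rooted tree in which every internal node has two children. An internal node $i$ has parameters $W_i\in\mathbb R^p$, $b_i\in\mathbb R$ and $U_i>0$, and every node $v$ has an affine value function $V_v$. Let $\mathcal P_v^l$ and $\mathcal P_v^r$ be the ancestors at which the path to $v$ turns left and right. The output is $\sum_va_v(x)V_v(x)$, where*

$$a_v(x)=\prod_{i\in\mathcal P_v^l}\max(\min(W_ix+b_i+U_i,2U_i),0)\prod_{i\in\mathcal P_v^r}\max(\min(-W_ix-b_i+U_i,2U_i),0).$$

*A two-level PAM-Net is a PAM whose inputs are the outputs of finitely many PAMs of $x$.*

The experiments in [1] use two levels. The main approximation theorem there, Theorem 4, states that

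$$Q_0(\epsilon)=2p^n(N_0+1)^p(p+n-1),\qquad N_0=\Big\lceil\Big(\frac{n!}{2^pp^n}\frac\epsilon2\Big)^{-1/n}\Big\rceil\tag{1}$$

parameters suffice for uniform error $\epsilon$ on the unit ball of $\mathcal W^{n,\infty}([0,1]^p)$. We write $N=\epsilon^{-p/n}$ throughout, so that $Q_0\asymp N$. We know of no later improvement of this bound and of no lower bound for PAM.

The bound (1) was compared with Yarotsky's $O(N\log N)$ bound for ReLU networks [2], but better ReLU bounds are known. At fixed depth, $O(N/\log N)$ weights suffice, as shown by Shen, Yang and Zhang for $n=1$ [3] and by Nagler for all $n$ [4]. At unbounded depth, $O(\sqrt N)$ weights suffice [5, 6]. These constructions rely on repeated composition of nonlinear maps, whereas every gate of a PAM reads the input directly. They also identify only the order of the size, leaving factors that can be exponential in $p$.

Sharper statements come from circuit complexity. Lupanov [7] found the asymptotic size of Boolean circuits by grouping the parts of a truth table that carry the same pattern. Gashkov [8] studied such asymptotics for circuits that approximate compact function classes. We borrow Lupanov's grouping, and our lower bounds follow the counting method of Vitushkin and Warren [9, 10]. Our contributions are as follows.

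- For $p\ge2$, we determine the least size of a PAM to within a factor $90p$, independent of the smoothness, in terms of metric entropy.
- For two-level PAM-Nets we reduce this factor to an absolute constant, for all $n$ and $p$.
- For $p\geq 2$, we attain the optimal order $N/\log N$ on one complete tree with all parameters counted.
- For $p=1$, we show that $o(N)$ parameters suffice on a complete tree. Thus the order in (1) is improved for every $n$ and $p$.

## 2 Motivation - Reinterpreting PAM as a Codebook

The construction in [1] fixes a grid of about $N$ cells and stores Taylor coefficients for each cell. The Sobolev ball has entropy of order $N$, so a coefficient carries only a bounded number of useful bits on average. The positions of the gates carry none.

Suppose instead that we join about $\log N$ cells into a run $\omega$. After a polynomial is subtracted, the target on a run is close to one of $N^c$ shapes, with $c<1$. Let $\gamma_\omega$ be the periodic repetition of this shape, and let $\chi_\omega$ be a window around the run. The approximation becomes

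$$\sum_\omega\gamma_\omega\chi_\omega=\sum_\gamma\gamma\cdot\sum_{\omega:\,\gamma_\omega=\gamma}\chi_\omega.\tag{2}$$

If each shape is built once, the main cost is one window per run. Placing a window under a particular shape then stores about $\log N$ bits.

There are three obstacles. First, attention scores are nonnegative and log-concave, so they cannot be oscillating shapes. Second, a sharp constant requires shapes whose total code length is the entropy itself, rather than a large multiple of it. Third, when $p=1$ the direct construction of one periodic shape already costs as much as the target. Section 3 deals with the first obstacle, Appendix C with the second, and Appendix E with the third.

## 3 The Proposed Shared Multipliers

Let $\operatorname{clip}(t)=\max(\min(t,1),0)$. A *gate* is a function $g=\operatorname{clip}(\ell)$ with $\ell$ affine. Taking $U_i=\frac12$ in Definition 1 shows that $gG+(1-g)G'$ is a PAM whenever $G$ and $G'$ are. Scalar multiples are absorbed by the value functions.

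### 3.1 Sharing in a pruned tree

Adding two PAMs costs one extra nonzero parameter, because the constant gate $\frac12$ has $W_i=0$ and $b_i=0$. Multiplying by a gate on $\mathbb R^k$ costs at most $k+2$, and at most $3$ if the gate depends on one coordinate.

**Lemma 1** *Let $G$ be a PAM on $\mathbb R^k$ with $M$ nonzero parameters, and let $S=\sum_{j=1}^m\pm\operatorname{ReLU}(\ell_j)$ with $\ell_j$ affine. On any compact set, $SG$ is a uniform limit of PAMs with at most $2M+(k+2)m+1$ nonzero parameters.*

### 3.2 Sharing in a complete tree

Let $\mathcal C(m)$ be the uniform closure, on $[0,1]^p$, of the PAMs on complete trees with at most $m$ leaves. An *atom* is a constant times a product of at most $2p+n$ factors, each a gate or an affine function.

On a compact set an affine function equals $A(2g-1)$ for some constant $A$ and gate $g$. Multiplying $G$ by it gives $g\,(AG)+(1-g)(-AG)$. Hence an atom is a PAM on a complete tree with $s=2^{2p+n}$ leaves.

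**Lemma 2** *Let $G_1,\dots,G_A$ be atoms. Let $\gamma_1,\dots,\gamma_A$ be polynomials in $x_1$ of degree at most $m$, where $m\geq1$, and suppose that at most $Y$ of them are distinct. Then $\sum_j\gamma_jG_j\in\mathcal C\big(4s(2A+4^mY)\big)$.*

**Remark 1** In both lemmas the cost of a multiplier is paid once, however many terms it multiplies. The proofs are in Appendix A.

## 4 Theoretical Justification - Approximation Theorems

Fix integers $n,p\ge1$. All errors are measured in the uniform norm.

**Definition 2 (Sobolev ball and entropy)** *$F=F_{n,p}$ is the set of functions on $[0,1]^p$ whose weak derivatives of orders $0,\dots,n$ are all bounded by $1$. The entropy $H(\epsilon)$ is the base-2 logarithm of the least number of sets of diameter at most $2\epsilon$ that cover $F$.*

Kolmogorov and Tikhomirov [11] proved that $H(\epsilon)\asymp N$ as $\epsilon\to0$. In particular, $\log_2H(\epsilon)\sim\log_2N$.

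**Definition 3 (Parameter counts)** *$Q_1(\epsilon)$ is the least $M$ such that every $f\in F$ is within $\epsilon$ of a PAM with at most $M$ nonzero parameters. $Q_2(\epsilon)$ is the same quantity for two-level PAM-Nets. $P(\epsilon)$ is the least total number of parameters, zero or not, of one complete tree on which every $f\in F$ can be approximated within $\epsilon$.*

Clearly $Q_1\le P$. The count in [1] also omits zero entries. It further omits fixed values and counts shared hyperplanes once, which we do not allow ourselves.

**Theorem 1** *Let $p\ge2$ and $0<\delta<\frac12$. For all $\epsilon<\epsilon_0(n,p,\delta)$,*

$$\frac13\,\frac{H((1+\delta)\epsilon)}{\log_2N}\le Q_1(\epsilon)\le30p\,\frac{H((1-\delta)\epsilon)}{\log_2N}.$$

*The lower bound also holds for $p=1$.*

With a second level, the dimension disappears from the constants.

**Theorem 2** *Let $p\ge1$ and $0<\delta<\frac12$. For all $\epsilon<\epsilon_0(n,p,\delta)$,*

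$$\frac17\,\frac{H((1+\delta)\epsilon)}{\log_2N}\le Q_2(\epsilon)\le30\,\frac{H((1-\delta)\epsilon)}{\log_2N}.$$

The trees in these theorems may depend on the target. The next theorem concerns the fixed complete tree that is trained in [1].

**Theorem 3** *As $\epsilon\to0$, we have $P(\epsilon)\asymp\epsilon^{-p/n}/\log(1/\epsilon)$ if $p\ge2$, and $P(\epsilon)=o(\epsilon^{-1/n})$ if $p=1$.*

**Corollary 1** *For $p\ge2$ and all sufficiently small $\epsilon$,*

$$Q_1(\epsilon)\le\frac{160\cdot2^{-p-p^2/n}}{\log_2N}\,Q_0(\epsilon).$$

**Remark 2** Part of the gain in Corollary 1 only removes slack from the constant in (1). The substance of Theorem 1 is that no construction can gain more than a further factor $90p$. On the scale $N=\epsilon^{-p/n}$ this corresponds to a factor $(90p)^{n/p}$ in accuracy, which tends to $1$ as $p$ grows.

**Remark 3** The lower bounds show that PAMs with one or two levels cannot match the $O(\sqrt N)$ weights of very deep ReLU networks [6]. The advantage over ReLU networks claimed in [1] therefore does not hold against networks of unrestricted depth. Our upper bounds use large weights that depend discontinuously on the target. On a fixed tree, a continuous choice would need order $N$ parameters [12].

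## 5 Conclusions and Future Work

In dimension at least two, an optimal PAM stores a logarithmic number of bits of the target in each parameter. With two levels, the size equals entropy divided by its logarithm up to absolute constants, in every dimension. Two questions about a single module remain open. We do not know whether the factor $p$ in Theorem 1 is necessary. For $p=1$, we only place the optimal count between $\Omega(N/\log N)$ and $o(N)$.

## References

[1] T. Zhu, F. Dou, X. Wang, J. Lu, J. Bi. Polyhedron Attention Module: Learning adaptive-order interactions. NeurIPS, 2023.

[2] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94, 2017.

[3] Z. Shen, H. Yang, S. Zhang. Optimal approximation rate of ReLU networks in terms of width and depth. *J. Math. Pures Appl.* 157, 2022.

[4] T. Nagler. Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693, 2026.

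[5] D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. COLT, 2018.

[6] J. W. Siegel. Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. *JMLR* 24, 2023.

[7] O. B. Lupanov. On a method of circuit synthesis. *Izv. VUZ Radiofizika* 1, 1958.

[8] S. B. Gashkov. On the complexity of an approximative realization of functional compacts in some spaces and the existence of functions with given order conditions of their complexity. *Fundam. Prikl. Mat.* 2(3), 1996.

[9] A. G. Vitushkin. *Theory of the Transmission and Processing of Information.* Pergamon, 1961.

[10] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS* 133, 1968.

[11] A. N. Kolmogorov, V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14(2), 1959.

[12] R. DeVore, R. Howard, C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.* 63, 1989.

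[13] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18, 1995.

[14] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions.* Princeton, 1970.

[15] G. G. Lorentz. *Approximation of Functions.* Holt, Rinehart and Winston, 1966.

[16] L. Lovász. On the ratio of optimal integral and fractional covers. *Discrete Math.* 13, 1975.

[17] C. E. Shannon. Coding theorems for a discrete source with a fidelity criterion. *IRE Nat. Conv. Rec.* 7, 1959.

[18] P. Brass, W. Moser, J. Pach. *Research Problems in Discrete Geometry.* Springer, 2005.

# Appendixes

The letter $C$ denotes constants that depend only on $n$ and $p$. In Appendices B–D, asymptotic notation may also depend on $\delta$, but never on $f$. Besides $H(\epsilon)\asymp N$, we use three published facts.

- **Sign patterns** [10, 13]. For $m\ge k$, a list of $m$ real polynomials of degree at most $d$ in $k$ variables takes at most $(8edm/k)^k$ sign vectors in $\{-1,0,1\}^m$.
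- **Extension** [14]. Every $f\in F$ extends to $\mathbb R^p$ with $\mathcal W^{n,\infty}$ norm at most $C$. We fix such an extension.
- **Jackson's theorems** [15]. For $L\geq k$, a function in the unit ball of $\mathcal W^{k,\infty}([-1,1])$ is within $C_kL^{-k}$ of a polynomial of degree at most $L$. A 1-Lipschitz function on $\mathbb R^k$ with period 1 in each variable is within $C_k/m$ of a trigonometric polynomial of degree at most $m$ in each variable.

## A Proofs of Lemmas 1 and 2

**Proof of Lemma 1:** For small $t>0$ we have $\operatorname{clip}(1-t\ell_j)=1-t\operatorname{ReLU}(\ell_j)$ on the compact set. Let $\Pi_+$ and $\Pi_-$ be the products of these gates over the positive and the negative terms of $S$. Then

$$t^{-1}(\Pi_-G-\Pi_+G)=SG+O(t).$$

The left side uses two copies of $G$, $m$ gates and one addition. $\square$

**Proof of Lemma 2:** We first note that $f_j\in\mathcal C(m_j)$ implies

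$$\sum_jf_j\in\mathcal C\Big(2\sum_jm_j\Big).\tag{3}$$

We may assume that the $m_j$ are powers of two, and pad smaller trees with zero values. Take the smallest complete tree with at least $\sum m_j$ leaves. Place the given trees side by side at its bottom, in decreasing order of size. Use the gate $\frac12$ and the value zero everywhere else, and rescale the values of the given trees.

Next let $\Pi=\ell_1\cdots\ell_m$, with each $\ell_i$ affine and positive on the cube. Build a complete tree with $2m$ levels of gates. At a node reached after $i<m$ left turns, use the gate $t\ell_{i+1}$, where $t>0$ is small. After $m$ left turns, use the gate $\frac12$.

A right turn at a gate of the first kind contributes the factor $1+O(t)$. So a bottom node reached with at least $m$ left turns has attention $c\,t^m\Pi\,(1+O(t))$, where $c>0$ does not depend on $t$ or $x$. At least half of the $4^m$ bottom nodes are of this kind. Attach atoms divided by $ct^m$ to these nodes, and let $t\to0$. This shows that $\Pi$ times any sum of at most $4^m/2$ atoms lies in $\mathcal C(4^ms)$.

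Finally, every polynomial $\gamma(x_1)$ of degree at most $m$ is a linear combination of two such products. Indeed, put $\Pi_0=\prod_{i=1}^m(x_1+i)$. For small $t \neq 0$, the polynomial $\Pi_0+t\gamma$ still has $m$ negative roots, and $\gamma=t^{-1}((\Pi_0+t\gamma)-\Pi_0)$.

If $\gamma$ occurs $A_\gamma$ times, split its atoms into $\lceil2A_\gamma/4^m\rceil$ batches and use two trees for each batch. These trees have at most $2s(2A_\gamma+4^m)$ leaves in total. Sum over $\gamma$ and apply (3). $\square$

## B Proof of the lower bounds in Theorems 1 and 2

**Counting signs.** Fix $m$ pairs $(x_j,t_j)$ and an integer $1\le M\le m$. Consider the vectors $(\operatorname{sgn}(g(x_j)-t_j))_{j\le m}$, where $g$ has at most $M$ nonzero parameters. We claim that their number is at most

$$(Cm)^{2M}\text{ for one level},\qquad(Cm)^{6M}\text{ for two levels}.\tag{4}$$

*One level.* Since $U_i>0$, there are at most $M$ internal nodes. Hence there are at most $C^M$ choices of the tree and of the set of nonzero entries. Fix one.

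If node $i$ has $k_i$ nonzero parameters, the $2m$ forms $W_ix_j+b_i\pm U_i$ take at most $(16em)^{k_i}$ sign vectors. All nodes together give at most $(16em)^M$ possibilities. Once these signs are fixed, each $g(x_j)-t_j$ is a multilinear polynomial in at most $M$ variables. This leaves at most $(8em)^M$ final sign vectors.

*Two levels.* Delete the inner modules that have no nonzero parameter, so that at most $M$ remain. The trees and the nonzero positions in the inner modules can be chosen in $C^M$ ways. The outer module has at most $CM^2$ entries, so its nonzero positions can be chosen in $(CM)^M$ ways.

The inner gates have at most $(16em)^M$ sign vectors. Given these, the inner outputs are polynomials of degree at most $M$ in the parameters. The outer gates are then determined by the signs of at most $2mM$ polynomials of degree at most $M+1$, which gives $(CmM)^M$ possibilities. Given these, the outputs have degree at most $(M+1)^2$, which gives another factor $(CmM)^M$. As $M\le m$, this proves (4).

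**From signs to entropy.** Suppose that every $f\in F$ is within $\epsilon$ of a model $g_f$ with at most $M$ nonzero parameters. We may assume $M\le N$, since otherwise both bounds are trivial for small $\epsilon$.

Because $H(\epsilon)\asymp N$, there is a constant $R\ge1$ with $H(R\epsilon)\le\frac1{10}H((1+\delta)\epsilon)$ for all small $\epsilon$. Cover $F$ by $2^{H(R\epsilon)}$ subsets $Z$ of diameter at most $2R\epsilon$, and pick $f_Z\in Z$.

Put $h=\epsilon^{1/n}$. If $f,f'\in Z$, then $f-f'$ is $(CR\epsilon/h)$-Lipschitz. Indeed, on a cube of side $h$ its Taylor polynomial of degree $n-1$ is bounded by $CR\epsilon$. By equivalence of norms on polynomials, the gradient of that polynomial is at most $CR\epsilon/h$. The gradient of the remainder is at most $Ch^{n-1}$. Hence there is a grid $X$, with between $N$ and $O(N)$ points, such that

$$\|f-f'\|_\infty\le\max_X|f-f'|+\delta\epsilon\qquad(f,f'\in Z).$$

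Apply (4) to the $m=O(N)$ pairs $(x,f_Z(x)+k\delta\epsilon)$ with $x\in X$ and integer $|k|\le\lceil(2R+1)/\delta\rceil$. For $f\in Z$ we have $|g_f-f_Z|\le(2R+1)\epsilon$. So if $g_f$ and $g_{f'}$ have the same signs, they differ by at most $\delta\epsilon$ on $X$, and then $\|f-f'\|_\infty\le2(1+\delta)\epsilon$. It follows that

$$H((1+\delta)\epsilon)\le H(R\epsilon)+\lambda M(\log_2N+O(1)),$$

with $\lambda=2$ for one level and $\lambda=6$ for two. Since $0.9/2>\frac13$ and $0.9/6>\frac17$, both bounds follow. $\square$

**Remark 4** The order $N/\log N$ remains necessary under the counting convention of [1]. Suppose that each entry of a fixed tree is either a fixed constant or one of $M$ trainable numbers. If the depth and the number of distinct gates are polynomial in $N$, two applications of the sign-pattern bound give $N^{O(M)}$ sign vectors. The second step is unchanged.

## C A local code whose length is the global entropy

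Let $p\ge1$ and $f\in F$. Put

$$a=1-\delta/2,\qquad H_-=H((1-\delta)\epsilon),\qquad T=\lceil\log_2N\rceil,\qquad L=\lceil T^{1/(2p)}\rceil.$$

Let $K$ be the least positive multiple of $T$ such that $h=1/(KL-2)$ satisfies $h^n\le\epsilon$. Then $h^n\sim\epsilon$ and $(KL)^p\sim N$. We work with

$$\hat f(y)=h^{-n}f(h(y-\mathbf 1))\quad\text{on}\quad\Omega=[1,KL-1]^p.$$

Its derivatives of order $n$ are bounded by $1$ on $\Omega$ and by $C$ everywhere.

The *blocks* are the cubes $Lb+[0,L]^p$ for $b\in\{0,\dots,K-1\}^p$. Group them into *rows* of $T$ consecutive blocks in the first direction. There are $K^p/T=o(N/T)$ rows. For each row $r$, let $\tau_r$ be the Taylor polynomial of $\hat f$ of degree $n-1$ at a point of the row. The *pattern* of a block $b$ in row $r(b)$ is

$$u_b(y)=(\hat f-\tau_{r(b)})(Lb+y),\qquad y\in E=[-1,L+1]^p.$$

All its derivatives up to order $n$ are bounded by $T^{O(1)}$.

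**Lemma 3** *There is a prefix-free binary code, depending on $f$, that assigns a nonempty word of length $o(T)$ to each block and has the following properties.*

1. *The word of $b$ determines a function $c_b$ on $E$ with $|c_b-u_b|\le a$. Its supremum norm and Lipschitz constant are $T^{O(1)}$.*
2. *The lengths of the words of all blocks sum to at most $H_-+o(N)$.*

The idea is that blocks which agree near their boundaries can be exchanged almost without leaving $F$. We combine this with greedy covering [16] and a product argument modelled on Shannon's converse in rate-distortion theory [17].

**Proof:** **Types.** Call $[2,L-2]^p$ the *core* and $E\setminus(2,L-2)^p$ the *frame*. Fix a small constant $\eta$ with $1/\eta$ an integer. The *type* $\theta(b)$ lists the derivatives of $u_b$ of order less than $n$ at the points of $\eta\mathbb Z^p$ in the frame, rounded down to multiples of $\eta$. There are $2^{O(L^{p-1}\log T)}$ types. If $b$ and $b'$ have the same type, Taylor's theorem on cubes of side $\eta$ gives

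$$|D^\alpha(u_{b'}-u_b)|\le C\eta\quad\text{on the frame, for }|\alpha|<n.\tag{5}$$

We take $\eta$ so small that $C\eta\le1$ and $(1+C\eta)(1-\delta)<a$, for the constants $C$ that occur in this proof.

**Clusters.** A *cluster* is a set of blocks of one type whose patterns are pairwise within $2a$ on $E$. By (5), it suffices to check this on the core. Let $X_\theta$ be the set of blocks of type $\theta$, and let $k_\theta$ be the least number of clusters in a partition of $X_\theta$. Rounding derivatives on all of $E$ gives one such partition, so $\log k_\theta=O(L^p\log T)=o(T)$.

Define

$$q_\theta=\min_{\varnothing\ne Y\subseteq X_\theta}\ \max_{Z\text{ a cluster}}\frac{|Z\cap Y|}{|Y|},$$

and let $Y_\theta$ attain the minimum. A greedy choice of clusters removes at least a fraction $q_\theta$ of the remaining blocks at each step. Hence

$$k_\theta\le(1+\ln K^p)/q_\theta.\tag{6}$$

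**Exchanging blocks.** Let $\chi$ be a smooth function with values in $[0,1]$, supported in $(1,L-1)^p$ and equal to $1$ on the core. Choose it with derivatives up to order $n$ bounded by $C$. For every block $b$, choose $b'\in Y_{\theta(b)}$ uniformly and independently, and set

$$\tilde f(Lb+y)=\hat f(Lb+y)+\chi(y)(u_{b'}-u_b)(y),\qquad y\in[0,L]^p.$$

The modifications have disjoint supports inside $\Omega$. On the support of $\chi$, the derivatives of order $n$ of both $u_b$ and $u_{b'}$ are bounded by $1$. For $|\alpha|=n$, the Leibniz rule gives

$$D^\alpha\tilde f(Lb+y)=(1-\chi)D^\alpha u_b+\chi D^\alpha u_{b'}+\text{terms containing a derivative of }\chi.$$

The last terms are supported in the frame, and by (5) they are at most $C\eta$. In the original variables, the derivatives of order less than $n$ change by at most $hT^{O(1)}=o(1)$. So for small $\epsilon$ every outcome $\tilde f$, scaled back, lies in $(1+C\eta)F$.

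The outcomes can therefore be covered by $2^{H_-}$ sets, each of diameter at most $2(1+C\eta)(1-\delta)\epsilon/h^n\le2a$ on $\Omega$. Fix one of these sets. On the core of $b$ we have $\tilde f(Lb+y)=\tau_{r(b)}(Lb+y)+u_{b'}(y)$. Thus the blocks $b'$ that are used at $b$ by outcomes in this set form a cluster. By independence, the set has probability at most $\prod_bq_{\theta(b)}$. Summing over the cover gives

$$\sum_b\log_2(1/q_{\theta(b)})\le H_-.\tag{7}$$

**The code.** The word of $b$ consists of its type, written with a fixed positive length, followed by the index of its cluster, written with $\lceil\log_2k_{\theta(b)}\rceil$ bits. This code is prefix-free, and its words have length $o(T)$. By (6) and (7), the total length is at most

$$H_-+O(K^pL^{p-1}\log T)=H_-+o(N).$$

Let $c_b$ be the average of the pointwise maximum and minimum of the patterns in the cluster of $b$. It satisfies property 1. $\square$

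## D Proof of the upper bounds in Theorems 1 and 2

We keep the notation of Appendix C. It suffices to approximate $\hat f$ on $\Omega$ within $a+o(1)$. Changing variables back to $x$ does not affect the counts below.

### D.1 Decomposition into runs

Let

$$\psi(y)=\prod_{i=1}^p\operatorname{clip}\Big(\frac{y_i+1}2\Big)\operatorname{clip}\Big(\frac{L+1-y_i}2\Big).$$

It is supported in $E$, and its translates $\psi(y-Lb)$ sum to $1$ on $\Omega$. By Lemma 3, the function

$$\sum_b\psi(y-Lb)\,\tau_{r(b)}(y)+\sum_b(\psi c_b)(y-Lb)\tag{8}$$

is within $a$ of $\hat f$. The translates of $\psi$ along one row sum to a product of $2p$ gates. So the first sum in (8) consists of $O(1)$ atoms per row and costs $o(N/T)$ parameters.

Let $\Lambda\asymp T$ be an integer, to be chosen below. Cut each row greedily into *runs* of consecutive blocks whose concatenated words have length at most $\Lambda$. Every run except the last in its row has at least $\Lambda-o(T)$ bits. Since $H_-\asymp N$, the number of runs is at most

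$$(1+o(1))H_-/\Lambda.\tag{9}$$

For a run $\omega$, put $w_\omega(y)=\sum_{b\in\omega}(\psi c_b)(y-Lb)$. It is supported in the box $B_\omega=\bigcup_{b\in\omega}(Lb+E)$, whose sides are at most $TL+2$. Let $\gamma_\omega$ be the periodization of $w_\omega$ with period $2T^2L$ in every coordinate.

The function $\gamma_\omega$ is determined by the concatenated word and by the first block of $\omega$ modulo $2T^2$. Hence at most $2^\Lambda T^{O(1)}$ distinct functions $\gamma_\omega$ occur.

We need one approximation fact.

> $(*)$ Let $k$ be fixed, and let $\gamma:\mathbb R^k\to\mathbb R$ be periodic in each coordinate, with period, supremum norm and Lipschitz constant $T^{O(1)}$. On a cube of side $A\ge1$, it is within $2/T$ of a signed sum of $A\,T^{O(1)}$ ReLUs of affine functions.

Here the period is at least $1$. By Jackson's theorem, $\gamma$ is within $1/T$ of a sum of $T^{O(1)}$ cosines of affine functions, with amplitudes and frequencies $T^{O(1)}$. Interpolating each cosine piecewise linearly in its argument, with step $T^{-O(1)}$, proves $(*)$.

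### D.2 One level

Let $p\ge2$ and $\Lambda=\lfloor0.95(1-1/p)\log_2N\rfloor$. Let $\chi_\omega$ be a product of $2p$ one-coordinate gates that equals $1$ on $B_\omega$ and vanishes outside the box obtained by moving each face out by $1$. Then $w_\omega=\gamma_\omega\chi_\omega$, and $\sum_\omega\chi_\omega\le2^p$.

Write the second sum in (8) in the form (2). Replace each distinct $\gamma$ by its approximation from $(*)$ on $\Omega$, which has $KT^{O(1)}$ terms. The added error is $O(1/T)$. Now apply Lemma 1 to each $\gamma$, with $G=\sum_{\gamma_\omega=\gamma}\chi_\omega$. All the multipliers together cost

$$2^\Lambda KT^{O(1)}\le N^{0.95(1-1/p)+1/p+o(1)}=o(N/T).$$

Each window costs $6p$ nonzero parameters for its gates, one for its value and one for its addition. Lemma 1 doubles this. By (9), the total is at most

$$(1+o(1))\frac{12p+4}{0.95(1-1/p)}\cdot\frac{H_-}{\log_2N}.$$

For $p\ge2$ we have $(12p+4)/(1-1/p)\le28p$, and $28/0.95<30$. This proves Theorem 1. $\square$

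### D.3 Two levels

Let $p\ge1$ and $\Lambda=\lfloor0.95\log_2N\rfloor$. On a compact interval, a continuous piecewise linear function with $m$ knots is a linear combination of $O(m+1)$ gates. The first level computes the following features, whose number depends only on $p$.

- The coordinates $y_1,\dots,y_p$.
- For each $i$, the triangular waves $\zeta(y_i)$ and $\zeta(y_i-T^2L/2)$, where $\zeta(t)=\operatorname{dist}(t,2T^2L\,\mathbb Z)$.
- If $p\ge2$, the functions $z_e=\sum_{i=2}^pK^{i-2}s_{e_i}(y_i)$ for $e=(e_2,\dots,e_p)\in\{0,1\}^{p-1}$. Here $s_0$ and $s_1$ are piecewise linear with $O(K)$ knots, and $s_{j\bmod2}=j$ on $[Lj-1,Lj+L+1]$ for $0\le j<K$.

The waves cost $O(K/T^2+1)$ parameters. The functions $z_e$ cost $O(K)$ and occur only when $p\ge2$. So the first level costs $o(N/T)$.

Over one period, a pair of waves traces a square at constant speed. It therefore embeds the circle $\mathbb R/2T^2L\mathbb Z$ in the plane with an absolute bi-Lipschitz constant. Consequently $\gamma_\omega$ is a $T^{O(1)}$-Lipschitz function of the $2p$ waves. Extend this function to $\mathbb R^{2p}$ as a Lipschitz function, cut it off outside a cube of side $T^{O(1)}$, and periodize it. By $(*)$, $\gamma_\omega$ is within $2/T$ of a signed sum of $T^{O(1)}$ ReLUs of affine functions of the features.

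We now shorten the windows. Let $\phi(t)=\operatorname{clip}(1+t)\operatorname{clip}(1-t)$ be the hat function. For a run with transverse block coordinates $b_2,\dots,b_p$, put $e_i=b_i\bmod2$ and $\nu=\sum_{i\ge2}K^{i-2}b_i$. Keep the two gates of $\chi_\omega$ in $y_1$, and replace all the others by $\phi(z_e-\nu)$. For $p=1$ there is nothing to replace.

At a point of $\Omega$ where $\gamma_\omega\ne0$, each $y_i$ with $i\geq2$ lies in $(Lj_i-1,Lj_i+L+1)$ for some $j_i\in\{0,\dots,K-1\}$ of parity $e_i$. There $z_e=\sum_{i\geq2} K^{i-2}j_i$. So $\phi(z_e-\nu)$ is $1$ if all $j_i=b_i$, and is $0$ otherwise. Hence $w_\omega=\gamma_\omega\chi_\omega$ still holds on $\Omega$.

At any point and for each $e$, at most two values of $\nu$ are active, and each has at most two active runs. Thus $\sum_\omega\chi_\omega\le2^{p+1}$, and replacing the multipliers again adds error $O(1/T)$.

Apply Lemma 1 on the compact range of the features. The multipliers cost $2^\Lambda T^{O(1)}=o(N/T)$. Each run has at most four one-coordinate gates, so it costs at most $2(12+2)=28$ nonzero parameters. By (9), the total is at most $(28/0.95+o(1))H_-/\log_2N$. This proves Theorem 2. $\square$

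## E Proof of Theorem 3

A complete tree with $m$ leaves has between $m$ and $(3p+4)m$ parameters, and a smaller complete tree can be padded to a larger one. The lower bound follows from Theorem 1.

### E.1 A codebook of polynomials

Let $J\ge1$ and $L\ge n$ be integers, and put $K=JL$. Write $x=(x_1,x')$. With the hat function $\phi$ from D.3, the functions

$$\psi_{j,z}(x)=\phi(Jx_1-j)\prod_{i=2}^p\phi(Kx_i-z_i),\qquad0\le j\le J,\quad z\in\{0,\dots,K\}^{p-1},$$

form a partition of unity on the cube. On the support of $\psi_{j,z}$, Taylor expansion in $x'$ gives

$$\Big|f(x)-\sum_{|\alpha|<n}f_{z,\alpha}(x_1)(x'-z/K)^\alpha\Big|\le CK^{-n},\qquad f_{z,\alpha}(t)=\frac{\partial_{x'}^\alpha f(t,z/K)}{\alpha!}.$$

Put $k=n-|\alpha|$, and let $\tau_{j,z,\alpha}$ be the Taylor polynomial of $f_{z,\alpha}$ of degree $k-1$ at $j/J$. Then

$$f_{z,\alpha}(x_1)=\tau_{j,z,\alpha}(x_1)+J^{-k}\rho(Jx_1-j),\qquad\|\rho\|_{\mathcal W^{k,\infty}([-1,1])}\le C.$$

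By the one-dimensional entropy bound, this ball of functions $\rho$ has a $CL^{-k}$-net of at most $2^{CL}$ of its elements. By Jackson's theorem we may replace them by polynomials of degree at most $L$. After a small perturbation, the degrees are exactly $L$. Let $\Gamma$ be the union of these sets over $1\leq k\le n$. It depends only on $n,p,L$, and $|\Gamma|\le2^{CL}$.

Replacing $\rho$ by an element of $\Gamma$ costs $CJ^{-k}L^{-k}K^{-|\alpha|}=CK^{-n}$. So $f$ is within $CK^{-n}$ of

$$\sum_{j,z,\alpha}\psi_{j,z}(x)(x'-z/K)^\alpha\Big[\tau_{j,z,\alpha}(x_1)+J^{|\alpha|-n}\gamma_{j,z,\alpha}(Jx_1-j)\Big],\qquad\gamma_{j,z,\alpha}\in\Gamma.\tag{10}$$

### E.2 The case $p\ge2$

Expand the $\tau_{j,z,\alpha}$ into monomials. Then (10) is a sum of at most $CJK^{p-1}$ atoms, each multiplied by $1$ or by one of at most $(J+1)|\Gamma|$ polynomials. By Lemma 2, it lies in

$$\mathcal C\big(C(JK^{p-1}+J\,2^{CL}4^L)\big).$$

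Choose $L=\lfloor c\log_2J\rfloor$, with $c>0$ so small that $2^{CL}4^L\le J\le K^{p-1}$. The number of leaves is then $O(K^p/\log K)$. Take the least large $J$ for which the error $CK^{-n}$ is at most $\epsilon/2$. Then $K\asymp\epsilon^{-1/n}$, and the upper bound follows.

### E.3 The case $p=1$

Now every position $j$ occurs only once in (10), so the multipliers cannot be shared directly. We instead obtain many translates of $\gamma$ as differences of few polynomials. The polynomials are indexed by the vertices of a hypercube and the translates by its edges, as in the classical hypercube construction of many unit distances [18].

**Lemma 4** *Let $\gamma$ have degree exactly $L\ge1$, let $d=L^{2L+1}$, and let $0<\beta<1$. For all large $J$ there is a set $\mathcal V$ of at most $\beta J$ polynomials of degree at most $d$ with the following property. For every $j\in\{0,\dots,J\}$ there are $v,v'\in\mathcal V$ and $c\in\mathbb R$ such that*

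$$|c\,(v'(x)-v(x))-\gamma(Jx-j)|\le\beta\quad\text{whenever }|Jx-j|\le1.$$

**Proof:** Choose $\mu\in(0,1)$ such that $\gamma$ changes by at most $\beta/2$ between points of $[-2,2]$ at distance at most $\mu$. Choose an integer $B$ with $e^{-\beta\mu B/16}<\beta/4$. Asymptotic notation in this proof refers to $J\to\infty$, with everything else fixed.

**The polynomials.** Put $\lambda=J^{-1/2}$. For $1\le i\le B$ and $\sigma\subseteq\{1,\dots,B\}$, define

$$\varphi_i(u)=\pi^iJ^{-L}\gamma(J(u-i/B)),\qquad S_\sigma=\sum_{i\in\sigma}\varphi_i.$$

The coefficients of $\varphi_i$ converge to those of $\gamma_0\pi^i(u-i/B)^L$, where $\gamma_0\neq0$ is the leading coefficient of $\gamma$. So all $S_\sigma$ and $S_\sigma'$ are bounded on $[-2,3]$ by a constant $A$ independent of $J$.

For $x\in[-1,2]$ and large $J$, the map $z\mapsto S_\sigma(x-\lambda z)$ is a contraction of $[-A,A]$ with ratio $\lambda A$. Let $z_\sigma(x)$ be its fixed point, and let $v_\sigma(x)$ be its $(2L+1)$-th iterate starting from $0$. Then $v_\sigma$ is a polynomial of degree at most $d$, and $|v_\sigma-z_\sigma|=O(\lambda^{2L+1})=o(J^{-L})$.

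**Each edge gives a translate.** For $i\notin\sigma$, put $\sigma'=\sigma\cup\{i\}$ and

$$\xi=\xi_{\sigma,i}=i/B+\lambda S_\sigma(i/B).$$

Let $|x-\xi|\le2/J$, and write $z=z_\sigma(x)$, $z'=z_{\sigma'}(x)$ and $u=x-\lambda z$. Since $z=S_\sigma(u)$,

$$x-\xi=u-i/B+\lambda\big(S_\sigma(u)-S_\sigma(i/B)\big)=(1+O(\lambda))(u-i/B).$$

The two fixed-point equations also give

$$z'-z=S_{\sigma'}(u-\lambda(z'-z))-S_{\sigma'}(u)+\varphi_i(u),$$

so $z'-z=(1+O(\lambda))\varphi_i(u)$. Therefore

$$\pi^{-i}J^L\big(v_{\sigma'}(x)-v_\sigma(x)\big)=\gamma(J(x-\xi))+o(1)\qquad\text{for }|x-\xi|\le2/J.\tag{11}$$

**The translates are distinct.** For fixed $i$, the numbers $S_\sigma(i/B)$ converge to $\gamma_0\sum_{k\in\sigma}\pi^k((i-k)/B)^L$. These limits are distinct for distinct $\sigma\not\ni i$, because $\pi$ is transcendental. Points $\xi_{\sigma,i}$ with different $i$ are at least $1/B-o(1)$ apart. So for large $J$, the $B2^{B-1}$ points $\xi_{\sigma,i}$ lie in $[-\frac12,\frac32]$ and have pairwise distances $\Omega(\lambda)>2/J$.

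**Covering all positions.** Choose $m=\lfloor\beta J/2^{B+2}\rfloor$ independent uniform shifts $t\in[-2,2]$, and put all the polynomials $v_\sigma(x-t)$ into $\mathcal V$. Call $j$ *served* if $|\xi_{\sigma,i}+t-j/J|\le\mu/J$ for some edge and some shift. By (11) and the choice of $\mu$, the conclusion of the lemma holds for every served $j$.

By the separation above, one shift serves a given $j$ with probability $\mu B2^B/(4J)$. The probability that $j$ is not served is therefore at most

$$\exp\big(-m\mu B2^B/(4J)\big)\longrightarrow e^{-\beta\mu B/16}<\beta/4.$$

So some choice of shifts leaves at most $\beta J/2$ indices unserved. Add the zero polynomial to $\mathcal V$, together with $\gamma(Jx-j)$ for each unserved $j$. Then $|\mathcal V|\le\beta J/4+\beta J/2+1\le\beta J$. $\square$

To finish, fix $L\geq n$ and choose $\beta<\min\{L^{-n},(4^d|\Gamma|)^{-1}\}$. Apply Lemma 4 to every $\gamma\in\Gamma$, and substitute the resulting differences into (10). The added error is at most $\beta J^{-n}\le(JL)^{-n}$.

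The new sum has at most $CJ$ atoms and at most $\beta J|\Gamma|+1$ distinct multipliers, all of degree at most $d$. By Lemma 2, it lies in $\mathcal C(C(J+4^d))$. Thus $P(C(JL)^{-n})\le CJ$ for all large $J$, with $C$ independent of $L$. It follows that

$$\limsup_{\epsilon\to0}\epsilon^{1/n}P(\epsilon)\le C/L.$$

Since $L$ is arbitrary, Theorem 3 is proved. $\square$

## F Proof of Corollary 1

Split the cube into $k^p$ equal subcubes, where $k=\lceil(p/2)(2/(n!\epsilon))^{1/n}\rceil$. Taylor expansion at their centres approximates every $f\in F$ within $(p/(2k))^n/n!\le\epsilon/2$. The approximants lie in a space of dimension $\Delta\le2p^{n-1}k^p$.

For a subset of $F$ of diameter at most $4\epsilon$, the approximants lie in a ball of radius $5\epsilon$ in this space. By comparing volumes, that ball is covered by $21^\Delta$ balls of radius $\epsilon/2$. The functions whose approximants lie in one small ball form a set of diameter at most $2\epsilon$. Hence

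$$H(\epsilon)\le H(2\epsilon)+\Delta\log_221.$$

Let $\kappa=\limsup_{\epsilon\to0}H(\epsilon)/N$, which is finite. Using $\log_221/(1-2^{-p/n})\le7(1+n/p)$, we obtain

$$\kappa\le14(1+n/p)\,p^{n-1}(p/2)^p(2/n!)^{p/n}.$$

Letting $\delta\to0$ in Theorem 1 gives $\limsup Q_1(\epsilon)\log_2N/N\le30p\kappa$. On the other hand, (1) gives

$$Q_0(\epsilon)\ge2p^n(p+n-1)\,2^{p^2/n}p^p(2/n!)^{p/n}N.$$

Therefore, for $p\geq2$,

$$\limsup_{\epsilon\to0}\frac{Q_1(\epsilon)\log_2N}{Q_0(\epsilon)}\le\frac{210(p+n)}{p(p+n-1)}\,2^{-p-p^2/n}<160\cdot2^{-p-p^2/n}.\qquad\square$$
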